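# The Price of Contraction in First-Order and Variance-Reduced Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Gradient descent and SVRG do more than converge: two runs started at different points approach each other. We show that, in sufficiently high dimension, this property is incompatible both with acceleration and with the rate of SARAH on sums of non-convex functions. Our lower bounds concern strongly convex objectives with condition number $\kappa$. They hold for every coupling of two runs of any randomized first-order method that stays within bounded mean distance of the minimizer when started there. With $T$ queries, no such method contracts the Wasserstein distance by a better factor than $(\frac{\kappa-1}{\kappa+1})^T$, so gradient descent is exactly optimal. A method that reduces the distance to the minimizer by a factor $\gamma<1$, and magnifies perturbations of its starting point by at most $\Lambda\ge1$, needs $T\ln(\Lambda/\gamma)\ge\frac{\kappa-1}{8}\ln^2(1/\gamma)$. Every method with the accelerated rate is therefore exponentially unstable. For sums of $n$ smooth functions, contraction costs $n+\kappa$ queries with convex components and $n+\kappa\min\{n,\kappa\}$ otherwise, up to logarithmic factors.

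## 1 Introduction

This paper is about the finite-sum problem

$$\min_{x\in\mathbb R^d}\Big\{F(x):=\frac1n\sum_{i=1}^nf_i(x)\Big\},\tag{1}$$

where each $f_i$ is $L$-smooth, $F$ is $\mu$-strongly convex, and $\kappa=L/\mu$. With convex components, SVRG [12] solves (1) with $O((n+\kappa)\log\frac1\varepsilon)$ gradients, and acceleration replaces $\kappa$ by $\sqrt{n\kappa}$ [1, 16]. With non-convex components, the loopless form of SARAH [17] needs $O((n+\sqrt n\kappa)\log\frac1\varepsilon)$ gradients [14].

Many uses of these algorithms compare two runs with each other. Contraction between runs underlies Wasserstein analyses of sampling and of stochastic iterations [6, 10], and non-expansion underlies stability bounds [11].

El Hanchi [8] proved the $n+\kappa$ rate for loopless SARAH (L-SARAH) with a Lyapunov function. That note ends by observing that this function, unlike those for loopless SVRG and SAGA, does not extend to pairs of runs. It suggests that the limitation may be connected to the advantage of SARAH on non-convex problems. We ask the general question behind this suggestion: *must a faster method give up contraction?*

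Negative results are known for particular methods. Attia and Koren [2] showed that Nesterov's method can magnify a perturbation exponentially. Sanz-Serna and Zygalakis [18] studied the limits of contractivity for Runge–Kutta schemes on convex gradient systems. Chen, Jin and Yu [7] proved a polynomial trade-off between convergence and uniform stability. That notion concerns replacing one data point, and it is compatible with acceleration [3]. Finally, acceleration is known to fail on larger problem classes, such as operators with spectrum in a disc [5] and functions with one-point growth conditions [9]. Those lower bounds do not apply to (1), where acceleration is possible.

We answer the question for all randomized first-order methods in high dimension. The table gives the number of queries for a constant-factor improvement, up to logarithms.

| Components | Sufficient to converge | Necessary and sufficient to contract |
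|---|---|---|
| convex | $n+\sqrt{n\kappa}$ [1] | $n+\kappa$ |
| possibly non-convex | $n+\sqrt n\kappa$ (L-SARAH) | $n+\kappa\min\{n,\kappa\}$ |

The non-accelerated rate $n+\kappa$ is thus optimal among contractions. With non-convex components and $\kappa\ge n$, a contraction is no faster than full gradient descent, up to a constant. We also show that the exponential instability found in [2] is shared by every method with the accelerated rate.

## 2 Algorithms

We allow any method of the following form. It may know $n,\mu,L,d$ and use unlimited memory. We impose no linearity, continuity or span condition, and no bound on the query points.

**Algorithm 1: First-order method with budget $T\ge1$**

> **Input:** $x\in\mathbb R^d$. Draw a seed $\omega$ uniformly from $[0,1]$.
> **for** $t=1,\dots,T$ **do**
> &emsp;choose $(i_t,x_t)$ measurably from $x$, $\omega$ and the earlier answers
> &emsp;receive $f_{i_t}(x_t)$ and $\nabla f_{i_t}(x_t)$
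> **end**
> **Output:** a point $A(x)=x_{T+1}$, chosen in the same way.

## 3 Assumptions & inequalities

A function $f$ has *curvature in $[a,b]$* if $f-\frac a2\|\cdot\|^2$ and $\frac b2\|\cdot\|^2-f$ are convex. All norms are Euclidean.

**Assumption 1.** *Each $f_i$ has curvature in $[-L,L]$, and $F$ is $\mu$-strongly convex with $0<\mu<L$.*

**Assumption 2.** *Each $f_i$ is convex.*

The *smooth class* consists of the instances satisfying Assumption 1. The *convex class* consists of those satisfying both assumptions. We write $x^*$ for the minimizer of $F$.

**Definition 1.** Let $\gamma,\Lambda>0$. The triple $(T,\gamma,\Lambda)$ is *attainable* on a class if, for infinitely many $d$, there are a method with budget $T$ and a number $B<\infty$ such that, for all instances on $\mathbb R^d$ and all $x,x'$,

$$\mathbb E\|A(x)-x^*\|\le\gamma\|x-x^*\|+B,\tag{2}$$

$$W_1\big(A(x),A(x')\big)\le\Lambda\|x-x'\|.\tag{3}$$

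Here $W_1$ is the least expected distance over all couplings. The number $B$ may depend on $d$, so samplers are included. If (3) holds and $\mathbb E\|A(x^*)-x^*\|\le B$, then (2) holds with $\gamma=\Lambda$.

For $a<b$, define the quadratic form

$$q_{a,b}(u,w):=\frac{\langle w-au,\;bu-w\rangle}{2(b-a)}=\frac{b-a}8\|u\|^2-\frac{\|w-\frac{a+b}2u\|^2}{2(b-a)}.$$

The next lemma is Wells's extension theorem [19] (see also [4]), applied after subtracting $\frac{a+b}4\|\cdot\|^2$.

**Lemma 1.** *Values $f(x)$ and gradients $v(x)$ prescribed on any subset of $\mathbb R^d$ extend to a function with curvature in $[a,b]$ if and only if every pair of points in the subset satisfies*

$$\Big|f(x')-f(x)-\tfrac12\langle v(x)+v(x'),x'-x\rangle\Big|\le q_{a,b}\big(x'-x,\;v(x')-v(x)\big).\tag{4}$$

Let $\mathbb D\subset\mathbb C$ be the closed disc with diameter $[\mu,L]$. Let $\mathcal P_T$ be the set of real polynomials $p$ of degree at most $T$ with $p(0)=1$.

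**Lemma 2.** *Suppose that $p\in\mathcal P_T$ satisfies $|p|\le\gamma$ on $[\mu,L]$ and $|p|\le\Lambda$ on $\mathbb D$. Then*

$$\Lambda\ge\Big(\frac{\kappa-1}{\kappa+1}\Big)^T.\tag{5}$$

*If moreover $\gamma<1\le\Lambda$, then*

$$T\ln\frac\Lambda\gamma\ge\frac{\kappa-1}8\ln^2\frac1\gamma.\tag{6}$$

*Proof of Lemma 2.* Put $P(\zeta)=p(\frac{L+\mu}2-\frac{L-\mu}2\zeta)$. The maximum principle for $\zeta^TP(1/\zeta)$ gives $|P(\zeta)|\le\Lambda\max\{1,|\zeta|\}^T$. Since $P(\frac{\kappa+1}{\kappa-1})=1$, this proves (5).

Write $\frac{\kappa+1}{\kappa-1}=\cosh s_0$ with $s_0>0$, so that $s_0^2\le4/(\kappa-1)$. Put $G=\ln(1/\gamma)$. If $G<Ts_0^2$, then $T\ln(\Lambda/\gamma)\ge TG\ge G^2/s_0^2$, which implies (6).

Otherwise $s:=G/(Ts_0)\ge s_0$. The function $P((w+w^{-1})/2)$ is bounded by $\gamma$ on $|w|=1$ and by $\Lambda\cosh^Ts\le\Lambda e^{Ts^2/2}$ on $|w|=e^s$. It equals 1 at $w=e^{s_0}$. Hadamard's three-circle theorem gives

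$$0\le-\Big(1-\frac{s_0}s\Big)G+\frac{s_0}s\Big(\ln\Lambda+\frac{Ts^2}2\Big).$$

This rearranges to $\ln\Lambda+G\ge G^2/(2Ts_0^2)$. □

## 4 Complexity Analysis

Classical lower bounds associate with a method a polynomial that is small on $[\mu,L]$ [15]. Our main result says that (3) controls such a polynomial on the whole disc.

**Theorem 1.** *Let $n\ge1$ and suppose that $(T,\gamma,\Lambda)$ is attainable on the convex class. Then some $p\in\mathcal P_T$ satisfies $|p|\le\gamma$ on $[\mu,L]$ and $|p|\le\Lambda$ on $\mathbb D$. In particular (5) holds, and so does (6) when $\gamma<1\le\Lambda$.*

For $n=1$, gradient descent with step size $2/(L+\mu)$ attains (5) with equality.

If $T=O(\sqrt\kappa\ln\frac1\gamma)$ and $\kappa$ is large, then (6) forces $\Lambda=e^{\Omega(T)}$. This is sharp up to the constant in the exponent, since Nesterov's method has $\Lambda\le3^T$.

The theorem also applies without strong convexity. Suppose that a method guarantees $\mathbb E F(A(x))-F(x^*)\le\varepsilon L\|x-x^*\|^2$ on convex $L$-smooth functions in every dimension, and satisfies (3) with $\Lambda\ge1$. Restricting it to $\kappa=1/(2e^2\varepsilon)$ gives $\gamma=1/e$. Hence

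$$\ln\Lambda\ge\frac1{120\,\varepsilon T}-2,$$

a bound that is trivially true when this $\kappa$ is at most 1. Thus $\varepsilon=O(T^{-2})$ forces exponential instability.

Non-convex components make contraction more expensive.

**Theorem 2.** *Let $\kappa\ge64$ and $K=\kappa\min\{n,\kappa\}$. There is an absolute constant $C$ such that every triple attainable on the smooth class satisfies*

$$\Lambda\ge e^{-CT/K}\qquad\text{and}\qquad\Lambda\ge\frac{1-\gamma}{\sqrt{e^{2CT/K}-1}}.$$

For example, let $\kappa=n$ be large. Any method that halves the distance to $x^*$ within the L-SARAH budget $O(n^{3/2}\log n)$ has $\Lambda=\Omega(n^{1/4}/\sqrt{\log n})$.

**Theorem 3.** *Let $\kappa\ge64$ and $0<\rho\le1/2$. Put $K=\kappa$ for the convex class and $K=\kappa\min\{n,\kappa\}$ for the smooth class. The least $T$ for which $(T,\rho,\rho)$ is attainable is*

$$\Omega\big(n+K\ln(1/\rho)\big)\qquad\text{and}\qquad O\big((n+K)\ln(\kappa/\rho)\big).$$

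The lower bounds use instances with two mirror-image affine subspaces at a very small angle. One run is confined near each subspace. A linear map, which neither run can observe, determines the gap between them. Seen through this map, a gradient field can behave like a non-symmetric operator, or even a discontinuous one.

### 4.1 Useful Lemmas

A *model* consists of:

- finite-dimensional Euclidean spaces $Y,Z$ and an affine map $z(y)=z_0+\ell y$ from $Y$ to $Z$, with $\|z_0\|=1$;
- a closed set $S\subset Y$ containing 0, and numbers $\lambda,\delta>0$;
- functions $g_i=\frac\lambda2\|\cdot\|^2+h_i$ on $Y$, $i\in[n]$, with average $g$. The $h_i$ may depend on a parameter $\vartheta$ drawn uniformly from a finite set.

A function $\varphi$ on $Y$ *fits* $[a,b]$ if its curvature lies in a compact subinterval of $(a,b)$ and

$$q_{a,b}\big(z(y),\ell\nabla\varphi(y)\big)>0\qquad\text{for all }y\in S.$$

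Identify $\mathbb R^d$ with $Y\times Z\times\mathbb R^{d'}$. Let $\Pi$ be the projection onto $Z$ and let $\sigma=I-2\Pi$ be the corresponding reflection. For $\eta>0$ with $\eta\|\ell\|\le1/2$, put

$$x_0=(0,\eta z_0,0),\qquad Vy=\big((I-\eta^2\ell^\top\ell)^{1/2}y,\;\eta\ell y,\;0\big).$$

The map $V$ is an isometry, and every point is uniquely $x=x_0+Vy+e$ with $e\perp VY$.

**Lemma 3.** *Let $\varphi$ fit $[a,b]$, let $\lambda_0\in(a,b)$ and let $r>0$. For all sufficiently small $\tau>0$, all $\eta\in(0,\tau]$ and all $d'$, there is a $\sigma$-invariant function with curvature in $[a,b]$ whose values and gradients agree with those of $G(x)=\varphi(y)+\frac{\lambda_0}2\|e\|^2$ on the tube*

$$\mathcal T=\big\{x:\ \operatorname{dist}(y,\,S\cap\{\|\cdot\|\le r\})\le\tau,\ \ \|\Pi e\|\le\tau\eta\big\}.$$

*Proof of Lemma 3.* Prescribe the data of $G$ on $\mathcal T$ and the data of $G\circ\sigma$ on $\sigma\mathcal T$. We only need to check (4) for pairs $x,\sigma x'$ with $x,x'\in\mathcal T$. Below, $c,C>0$ do not depend on $\tau,\eta,d'$. Put

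$$\Delta=x'-x,\quad\Gamma=\nabla G(x')-\nabla G(x),\quad u=-2\Pi x',\quad w=-2\Pi\nabla G(x').$$

Let $D$ be the expression inside the absolute value in (4) for the pair $x,x'$. The curvature of $G$ lies strictly inside $(a,b)$, so Lemma 1 for a smaller interval with the same midpoint gives $q_{a,b}(\Delta,\Gamma)-|D|\ge c\|\Delta\|^2$.

For the pair $x,\sigma x'$, the right side of (4) is $q_{a,b}(\Delta+u,\Gamma+w)$. Since $2\nabla G(x')+w$ is orthogonal to $u$, the left side is

$$\big|D-\tfrac12\langle w,\Delta\rangle+\tfrac12\langle\Gamma,u\rangle\big|.$$

On the tube, $\Pi x=\eta z(y)+\Pi e$ and $\Pi\nabla G(x)=\eta\ell\nabla\varphi(y)+\lambda_0\Pi e$. For small $\tau$, compactness and the definition of fitting therefore give

$$q_{a,b}(u,w)\ge c\eta^2,\qquad\|u\|+\|w\|\le C\eta,\qquad\|\Pi\Delta\|+\|\Pi\Gamma\|\le C\eta(\|\Delta\|+\tau).$$

As $u,w\in Z$, the cross terms involve $\Delta,\Gamma$ only through $\Pi\Delta,\Pi\Gamma$. The right side minus the left side is thus at least

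$$c\|\Delta\|^2+c\eta^2-C\eta^2(\|\Delta\|+\tau),$$

which is positive for small $\tau$. In particular $x\ne\sigma x'$, so the data are well defined. Extend them by Lemma 1 and average the extension with its reflection. □

Each model defines a *game*. Initially $M_0=\{0\}$. In round $t\le T$, the player picks $y_t\in M_{t-1}$ and $i_t\in[n]$, and is shown $h_{i_t}$ on the open $\delta$-ball around $y_t$. The subspace $M_t$ is the span of $M_{t-1}$ and all gradients of $h_{i_t}$ on that ball. At the end, the player picks a final point $y_{T+1}\in M_T$. The player may use randomness independent of $\vartheta$.

The next lemma reduces arbitrary methods to this game. Random rotations are a standard device for such reductions [20]. We also need a sequence of shells at growing radii, since otherwise the two runs could merge by querying a common distant point.

**Lemma 4.** *Let $0<\varepsilon<1/24$ and $\mu<\mu'<L'<L$. Suppose that a model has the following properties, the first two for every $\vartheta$.*

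1. *In the convex case, all $g_i$ equal $g$, which fits $[\mu',L']$, and $\lambda\in(\mu',L')$. In the smooth case, $g$ fits $[\mu',L'/2]$, every $g_i-g$ fits $[-L'/4,L'/4]$, and $\lambda\in(\mu',L'/2)$.*
2. *A fixed point $\hat y\in S$ satisfies $\|\hat y\|\le2$ and $\|\nabla g(\hat y)\|\le\mu\varepsilon$.*
3. *Certain plays, all with $y_1,\dots,y_T\in S$, are declared regular. Every strategy produces a regular play with probability at least $1-\varepsilon$.*

*If $(T,\gamma,\Lambda)$ is attainable on the corresponding class, then there is a bounded random vector $\bar y$, almost surely the midpoint of the final points of two regular plays, such that*

$$\mathbb E\|z(\bar y)\|\le\Lambda+O(\varepsilon),\qquad\mathbb E\|\b\-\hat y\|\le\gamma\|\hat y\|+O(\varepsilon),\tag{7}$$

*where the second expectation is that of the distance between $\bar y$ and $\hat y$. The implied constants depend only on $\gamma$ and $\Lambda$.*

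*Proof of Lemma 4.* We choose $d$ last. Both classes are invariant under $f_i\mapsto s^2f_i(\cdot/s)$, so by rescaling the method we may assume $B\le\varepsilon$.

*Step 1: scales.* Fix integers $J\ge T2^T/\varepsilon$ and $N\ge T(J+1)^T/\varepsilon$, and put $r_1=(3\gamma+4)/\varepsilon$. For $j=1,\dots,J$, make the following choices in turn.

- Pick $\tau_j\le\min\{\varepsilon,\delta\}$ such that Lemma 3 holds with $r=r_j$ for every function in property 1 and every $\vartheta$. We use $\lambda_0=\lambda$ for $g$ and $\lambda_0=0$ for $g_i-g$. Put $s_j=2r_j/\tau_j$.
- Pick $N$ candidate radii $R$ whose intervals $[R/2,2R^2]$ are disjoint and lie above $r_j$. Make $1/\ln R+s_j/R$ as small as Step 2 requires.
- Pick $r_{j+1}$ above all these intervals.

Put $\eta=\min_j\tau_j$. Independently of each other and of $\vartheta$, draw a level $k$ uniformly from $[J]$, and draw each $R_j$ uniformly from its candidates.

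*Step 2: the instance.* Apply Lemma 3 with $r_k$ and $\tau_k$. In the convex case, let every $\tilde f_i$ be the extension obtained from $g$. In the smooth case, let $\tilde F$ and $\tilde r_i$ be the extensions obtained from $g$ and $g_i-g$, and put $\tilde f_i=\tilde F+\tilde r_i-\frac1n\sum_l\tilde r_l$. Either way, we get a $\sigma$-invariant instance of the class with parameters $\mu',L'$. On $\mathcal T$, its values and gradients are those of $\frac\lambda2\|x-x_0\|^2+h_i(V^\top(x-x_0))$.

Let $u_1,\dots,u_J$ be coordinate vectors of $\mathbb R^{d'}$. Put $\xi_j=(0,0,s_ju_j)$ for $j\ne k$, and

$$\xi_k=\big(\eta^2(I-\eta^2\ell^\top\ell)^{-1/2}\ell^\top z_0,\;-\eta z_0,\;s'u_k\big),$$

with $s'$ chosen so that $\|\xi_k\|=s_k$. The $\xi_j$ are orthogonal to each other and to $VY$, and $\Pi\xi_k=-x_0$.

Fix a smooth $\chi:\mathbb R\to[0,1]$ equal to 1 on $(-\infty,1]$ and to 0 on $[2,\infty)$. Write $\chi_R(x)=\chi(\ln\|x\|/\ln R)$, and define

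$$f_i(x)=\tfrac\lambda2\|x\|^2+\chi_{R_k}(x)\big(\tilde f_i(x)-\tfrac\lambda2\|x\|^2\big)-\lambda\sum_{j=1}^J\big(1-\chi_{R_j}(x)\big)\langle(I-\Pi)\xi_j,x\rangle.$$

Since $x_0\in\mathcal T$, we have $\tilde f_i(x)=O(\|x\|^2)$ and $\nabla\tilde f_i(x)=O(\|x\|)$ for $\|x\|\ge1$, with constants depending only on the model and $L$. The transition regions of the cutoffs are disjoint. In the $j$-th one, derivatives of the cutoffs contribute $O(1/\ln R_j+s_j/R_j)$ to the Hessian. Up to this error, $\nabla^2f_i$ is almost everywhere a convex combination of $\lambda I$ and $\nabla^2\tilde f_i$, with weights independent of $i$. For large candidates, $(f_i)$ is therefore a $\sigma$-invariant instance of the class with parameters $\mu,L$.

Call the radius $\|x-x_0\|$ *allowed* if it avoids $(r_k,r_{k+1})$ and every $[R_j/2,2R_j^2]$. Define the *band* of $x$ as $j(x)=\#\{j:R_j<\|x-x_0\|\}$. An allowed radius with $j(x)<k$ is at most $r_k$. Suppose that $x$ has an allowed radius, and that $x\in\mathcal T$ if $j(x)<k$. Using $(I-\Pi)\xi_k=\xi_k+x_0$, the value and gradient of $f_i$ at $x$ are those of

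$$\tfrac\lambda2\|x-x_0\|^2-\lambda\sum_{j\le j(x)}\langle\xi_j,x-x_0\rangle+\begin{cases}h_i(V^\top(x-x_0)),&j(x)<k,\\ \lambda\eta^2/2,&j(x)\ge k.\end{cases}\tag{8}$$

In particular, property 2 and strong convexity give $\|x_0+V\hat y-x^*\|\le\varepsilon$.

*Step 3: an ideal run.* Draw a uniformly random orthogonal matrix $O$ and a vector $\zeta\sim N(0,\varepsilon^{-2}I)$. The *real run* is the method on $f_i(O^\top(\cdot-\zeta))$, started at $X_0=\zeta+Ox_0$. Write $X_t$ for its points and $x_t=x_0+O^\top(X_t-X_0)$. Since $\|x_0\|\le1$, we may treat $X_0$ as independent of $O,\omega,\vartheta,k,(R_j)$, at a cost of $\varepsilon$ in total variation.

The *ideal run* has the same start and seed, and is answered by playing the game. If $j(x_t)<k$, play the projection $y_t$ of $V^\top(x_t-x_0)$ onto $M_{t-1}$. Otherwise play $y_t=0$. Then answer according to (8), rotated by $O$, with the argument of $h_{i_t}$ projected onto $M_t$. If this argument is needed and lies outside the ball that was shown, answer zero.

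The ideal run uses $O$ only through $(OV,O\xi_1,\dots,O\xi_J)$. This tuple is independent of $\vartheta,k,(R_j)$, because its Gram matrix is fixed. Each of the following events for the ideal run has probability at most $\varepsilon$.

(a) *The play is not regular.* This is property 3.

(b) *Some query radius lies in $(r_k,r_{k+1})$.* Given the tuple and all other randomness, the run depends on $k$ only through $T$ comparisons $j(x_t)<k$. There are thus at most $T2^T$ possible radii, and each excludes at most one $k$.

(c) *Some query radius lies in one of the intervals $[R_j/2,2R_j^2]$.* The run depends on $(R_j)$ only through $T$ bands. There are at most $T(J+1)^T$ possible radii, and each lies in at most one candidate interval.

(d) *Some $t\le T+1$ has $\|x_t-x_0\|\le r_k$ and $\|\Pi'e_t\|>\tau_k\eta/2$.* Here $\Pi'$ projects onto $Y\times Z$, and $e_t$ is the component of $x_t-x_0$ orthogonal to $H_{t-1}:=VM_{t-1}+\operatorname{span}(\xi_1,\dots,\xi_J)$.

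To bound (d), condition on everything except $O$. The restriction of $O$ to $H_{t-1}$ determines both $X_t$ and $H_t$. By induction, given the restrictions revealed so far, $O$ is uniformly distributed on the orthogonal complement. Hence $e_t$ has a uniformly random direction in $H_{t-1}^\perp$. With $D_0=\dim Y+\dim Z+J$, the conditional mean of $\|\Pi'e_t\|^2$ is at most $\|x_t-x_0\|^2D_0/(d-D_0)$. Markov's inequality gives the claim once $d$ is large.

*Step 4: the runs agree.* Suppose that none of (a)–(d) occurs and that $\|x_t-x_0\|\le r_k$. Then

$$x_t=x_0+Vy_t+\sum_jc_j\xi_j+e_t,\qquad|c_k|\le r_k/s_k=\tau_k/2.$$

It follows that

$$\|V^\top(x_t-x_0)-y_t\|\le\tau_k/2,\qquad\|\Pi x_t-\eta z(y_t)\|\le\tau_k\eta.\tag{9}$$

The component of $x_t-x_0$ orthogonal to $VY$ also has $Z$-part of norm at most $\tau_k\eta$. Thus every query with $j(x_t)<k$ lies in $\mathcal T$, and the argument of $h_{i_t}$ lies in the ball that was shown. Gradients on that ball belong to $M_t$, so projecting the argument onto $M_t$ changes neither the value nor the gradient. By (8) and induction, the real and ideal runs coincide.

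By (2), the real output has mean radius at most $3\gamma+4$. Its radius therefore exceeds $r_1$ with probability at most $\varepsilon$. Altogether, with probability at least $1-6\varepsilon$, the real output satisfies (9) for the final point of a regular play.

*Step 5: two runs.* The instance is $\sigma$-invariant, and $O\sigma$ has the same law as $O$. The same conclusion therefore holds, after reflection, for the run from $\zeta+O\sigma x_0$. Fix $O,\zeta,\vartheta,k,(R_j)$ such that the two failure probabilities sum to at most $12\varepsilon$. Couple the two outputs optimally, and extend the coupling to the seeds by disintegration.

When both runs succeed, let $\bar y$ be the midpoint of their final points. By (9), the $Z$-parts of the outputs differ by at least $2\eta(\|z(\bar y)\|-\varepsilon)$. The starting points are at distance $2\eta$. Conditioning on success and applying (3) gives the first bound in (7).

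Also by (9), each final point satisfies $\|y_{T+1}-\hat y\|\le\|x_{T+1}-x^*\|+2\varepsilon$. Since $\|x_0-x^*\|\le\|\hat y\|+\varepsilon$, inequality (2) gives $\mathbb E\|\bar y-\hat y\|\le\gamma\|\hat y\|+O(\varepsilon)$. □

### 4.2 Proof of Theorem 1

*Proof of Theorem 1.* Suppose that no such polynomial exists. By coercivity,

$$\min_{p\in\mathcal P_T}\max\Big\{\gamma^{-2}\max_{[\mu,L]}|p|^2,\;\Lambda^{-2}\max_{\partial\mathbb D}|p|^2\Big\}>1.$$

The minimax theorem gives $w\in[0,1]$ and probability measures $\nu_1$ on $[\mu,L]$ and $\nu_2$ on $\partial\mathbb D$ such that

$$\inf_{p\in\mathcal P_T}\Big\{\frac w{\gamma^2}\int|p|^2d\nu_1+\frac{1-w}{\Lambda^2}\int|p|^2d\nu_2\Big\}>1.\tag{10}$$

After mixing in a little uniform measure, both integrals are positive definite forms on polynomials of degree at most $T$. Inequality (10) is then stable under small changes of these forms.

*Representing the forms by matrices.* The first form can be approximated by $\|p(Q_1)y_1^*\|^2$, where $\|y_1^*\|=1$ and $Q_1$ is diagonal with entries in $(\mu,L)$.

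For the second, put $c=\frac{L+\mu}2$ and $R=\frac{L-\mu}2$. Let $N_k$ be the nilpotent lower shift on $\mathbb C^k$. The unit vector $v=k^{-1/2}(e^{-\mathrm ij\theta})_{j=1}^k$ satisfies $\|N_kv-e^{\mathrm i\theta}v\|=k^{-1/2}$. Hence

$$\|p(cI+RN_k)v\|^2\longrightarrow|p(c+Re^{\mathrm i\theta})|^2\qquad\text{as }k\to\infty.$$

Separate real and imaginary parts, and take a weighted direct sum over finitely many $\theta$. Then shrink $R$ slightly and perturb the diagonal. This approximates the second form by $\|p(H)z_0\|^2$, where $\|z_0\|=1$, the real triangular matrix $H$ has distinct diagonal entries, and $\|H-cI\|<R$. Fix approximations that are positive definite and satisfy (10).

The matrix $H$ is diagonalizable with spectrum in $(\mu,L)$. Given $\varepsilon$, write $H=\ell_2Q_2\ell_2^{-1}$ with $Q_2$ diagonal. Scale $\ell_2$ so that $y_2^*=-\ell_2^{-1}z_0$ has norm at most $\varepsilon$. Put

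$$Q=Q_1\oplus Q_2,\qquad y^*=(y_1^*,y_2^*),\qquad\ell(y_1,y_2)=\ell_2y_2.$$

Then $z(y)=\ell(y-y^*)$ and $\ell Q=H\ell$.

Let $E_t=\operatorname{span}(Qy^*,\dots,Q^ty^*)$, and restrict to the invariant subspace $Y=\bigcup_tE_t$, which contains $y^*$. Every $y\in E_T$ equals $y^*-p(Q)y^*$ for some $p\in\mathcal P_T$, and then

$$z(y)=p(H)z_0,\qquad\|y-y^*\|\ge\|p(Q_1)y_1^*\|.\tag{11}$$

*The model.* Put $\hat y=(1-\frac\varepsilon{4\kappa})y^*$, so that $z(\hat y)\ne0$. By (11) and positive definiteness, there is $z_{\min}>0$ such that $S=\{y:\|z(y)\|\ge z_{\min}\}$ contains $E_T$ and $\hat y$.

Choose $[\mu',L']\subset(\mu,L)$ with midpoint $c$, with half-length greater than $\|H-cI\|$, and with the spectrum of $Q$ in its interior. Choose $\lambda$ strictly between $\mu'$ and the least eigenvalue of $Q$.

In the orthonormal basis $u_1,u_2,\dots$ adapted to the $E_t$, the matrix $Q$ is tridiagonal. Cholesky factorization gives $Q-\lambda I=\sum_jb_jb_j^\top$ with $b_j\in\operatorname{span}(u_j,u_{j+1})$. For all $i$, define

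$$h_i(y)=\frac12\sum_j\big(|\langle b_j,y\rangle|-\delta'\big)_+^2-\langle Qy^*,y\rangle,\qquad\delta=\frac{\delta'}{\max_j\|b_j\|}.$$

The Hessian of $g$ lies between $\lambda I$ and $Q$ almost everywhere. Uniformly in $y$,

$$\nabla g(y)=Q(y-y^*)+O(\delta'),\qquad\ell\nabla g(y)=Hz(y)+O(\delta').$$

For small $\delta'$, the function $g$ therefore fits $[\mu',L']$, and $\|\nabla g(\hat y)\|\le\mu\varepsilon$.

Within distance $\delta$ of $E_{t-1}$, the terms with $j\ge t$ vanish, so $\nabla h_i\in E_t$. Every play thus has $M_t\subset E_t$. We declare all plays regular.

Apply Lemma 4, and let $p$ correspond to $\mathbb E\bar y\in E_T$. Jensen's inequality and (11) give

$$\|p(H)z_0\|\le\Lambda+O(\varepsilon),\qquad\|p(Q_1)y_1^*\|\le\gamma+O(\varepsilon).$$

The two forms were fixed before $\varepsilon$, so this contradicts (10) for small $\varepsilon$. Lemma 2 gives the remaining claims. □

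### 4.3 Proof of Theorem 2

*Proof of Theorem 2.* Rescale so that $\mu=1/2$. Put

$$\mu'=1,\quad L'=\kappa/4\ge16,\quad\lambda=3,\quad m=\min\{n,\lfloor L'\rfloor\},\quad\alpha^2=\frac{mL'}{300}.$$

Let $\Theta=(1+9/\alpha^2)^T$ and $z_{\min}=\Theta^{-1/2}$. Since $mL'\ge K/20$, we have $\Theta\le e^{CT/K}$ for an absolute constant $C$.

*Step 1: a discontinuous field.* Split $[n]$ into $m$ groups of size at most $2n/m$, and let $c(i)$ be the group of $i$. Let $Z$ have an orthonormal basis consisting of $z_0$, $e_\infty$ and vectors $e_{s,l,c}$. Here $s$ ranges over the powers of two in $[z_{\min}/4,1]$, $l\in[\lceil L'\rceil]$ and $c\in[m]$.

We define maps $P_i:Z\to Z$, with average $\bar P$. For $z_{\min}/2\le\|z\|<12\alpha$, put

$$P_i(z)=\alpha s\,e_{s,l,c(i)},$$

where $s$ is the largest available scale not exceeding $\|z\|$, and $l$ is the first label minimizing $|\langle z,\bar P\rangle|$. Elsewhere, put $P_i(z)=p_\infty:=\alpha e_\infty$. Whenever $\|z\|\ge z_{\min}/2$, we have

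$$\|\bar P\|^2\le\frac{L'\|z\|^2}{150},\quad|\langle z,\bar P\rangle|\le\frac{\|z\|^2}{12},\quad\|P_i-\bar P\|\le\frac{L'\|z\|}{\sqrt{150}},\quad\|P_i\|\ge\frac\alpha2\min\{1,\|z\|\}.\tag{12}$$

These bounds are immediate for $\|z\|\ge12\alpha$. Otherwise, use $\|\bar P\|^2\le2\alpha^2s^2/m$ and $\|P_i-\bar P\|^2\le2\alpha^2s^2$. The second bound follows from Bessel's inequality, because different labels give orthogonal averages.

*Step 2: smoothing.* Choose $\beta>0$ with $\beta\sqrt{\dim Z}\le z_{\min}/(100\sqrt{L'})$. Let $\vartheta$ be uniform in $[N]$. Let $[w]$ be the center of the cell containing $w$ in the grid $\beta(\vartheta/N+\mathbb Z)^{\dim Z}$.

Define $\phi_i$ by convolving $w\mapsto P_i(z_0+[w])-p_\infty$ with a smooth probability kernel supported in the cube of half-side $\beta/(4N)$. Define also, coordinatewise,

$$\psi(s)=s\,\chi\big(3(|s|/b-\vartheta)\big),$$

where $\chi$ is as in Lemma 4 and $b\ge12\alpha+2$. Both $\phi_i$ and $\psi$ are smooth and bounded, with bounded derivatives. On the support of $\phi_i$, the map $\psi$ is the identity.

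*Step 3: a potential for the field.* Let $Y=\mathbb R\times Z^T$. For a small $\varsigma>0$, write its points as

$$y=(y_\star,\varsigma w_1,\varsigma^2w_2,\dots,\varsigma^Tw_T),\qquad w_0:=0.$$

Define $\ell y=w_T$, $S=\{y:w_{T-1}=w_T,\ \|z(y)\|\ge z_{\min}\}$, and

$$h_i(y)=-3y_\star-3\sum_{j=1}^T\varsigma^{2j}\Big(\langle w_j,p_\infty-z_0\rangle+\langle\psi(w_j),\phi_i(w_{j-1})\rangle\Big).$$

We choose $N$ in Step 4, then $b$ large, then $\varsigma$ small. Terms of $\nabla^2h_i$ containing $\psi''$ are $O(N/b)$, and all others carry a factor $\varsigma$. We can therefore ensure $\|\nabla^2h_i\|\le1$. The point $\hat y=(1,0,\dots,0)$ belongs to $S$ and has $\nabla g(\hat y)=O(\varsigma)$, which gives property 2.

For $y\in S$ and $z=z(y)$, differentiation in the last block gives

$$\ell\nabla g_i(y)=3(z-\tilde P_i),\qquad\tilde P_i:=p_\infty+\phi_i(w_T).$$

The vector $\tilde P_i$ is an average of values $P_i(z')$ with $\|z'-z\|\le\|z\|/(100\sqrt{L'})$, and the weights do not depend on $i$. Writing $\tilde P=\frac1n\sum_i\tilde P_i$, we deduce from (12) that

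$$\|\tilde P\|^2\le\frac{L'\|z\|^2}{36},\qquad|\langle z,\tilde P\rangle|\le\frac{\|z\|^2}6,\qquad3\|\tilde P_i-\tilde P\|<\frac{L'\|z\|}4.$$

The last inequality shows that $g_i-g$ fits $[-L'/4,L'/4]$. The first two give

$$\Big\langle2z-3\tilde P,\ \big(\tfrac{L'}2-3\big)z+3\tilde P\Big\rangle=(L'-6)\|z\|^2-\big(\tfrac{3L'}2-15\big)\langle z,\tilde P\rangle-9\|\tilde P\|^2\ge\big(\tfrac{L'}2-6\big)\|z\|^2>0.$$

Hence $g$ fits $[1,L'/2]$, and property 1 holds.

*Step 4: regular plays.* Say that $y$ lies in a *wall* if some coordinate of $w_0,\dots,w_T$ is within $\beta/(3N)$ of $\beta(\vartheta/N+\mathbb Z)$, or has absolute value in $(\vartheta b,(\vartheta+1)b)$. A fixed point lies in a wall with probability at most $2(T+1)\dim Z/N$. Declare a play regular if $y_1,\dots,y_T$ avoid the walls.

Take $\delta=\varsigma^T\beta/(12N)$. On the $\delta$-ball around a point outside the walls, $h_i$ is the linear function $\langle v,\cdot\rangle$, where

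$$v=-3(1,\varsigma v^1,\dots,\varsigma^Tv^T),\qquad v^j=p_\infty-z_0+\psi'(w_j)\odot\big(P_i(z_0+[w_{j-1}])-p_\infty\big).\tag{13}$$

Here $\odot$ is the coordinatewise product, and $\psi'(w_j)$ has entries in $\{0,1\}$. So $v$ belongs to a set of size at most $N_0=(2^{\dim Z}\dim Z)^T$ that does not depend on $\vartheta$.

Given the player's randomness, the first visit to a wall must occur at one of at most $TN_0^T$ points that do not depend on $\vartheta$. For large $N$, a union bound shows that the play is regular with probability at least $1-\varepsilon$.

It remains to show that a regular play stays in $S$. Let $v_t$ be its $t$-th answer. We claim that $y_t$ has $w_{t-1}=w_t=\dots=w_T$. This holds for $y_1=0$. If it holds up to time $t$, then (13) gives $v_s^t=\dots=v_s^T$ for every $s\le t$, so it holds for $y_{t+1}$.

In particular every query has $w_{T-1}=w_T$. Therefore $v_t^T=P^t-z_0$, where $P^t=P_{i_t}(z_0+[\ell y_t])$. A point $y=-\frac13\sum_{s\le t}c_sv_s$ of $M_t$ thus satisfies

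$$y_\star=\sum_sc_s,\qquad z(y)=(1-y_\star)z_0+\sum_sc_sP^s.$$

Distinct vectors $P^s$ are orthogonal to each other and to $z_0$. Let $\Sigma_t$ be the sum of $\|P\|^{-2}$ over the distinct vectors among $P^1,\dots,P^t$, with $\Sigma_0=0$. For $t\ge1$, the Cauchy–Schwarz inequality gives

$$\|z(y)\|^2\ge(1-y_\star)^2+\frac{y_\star^2}{\Sigma_t}\ge\frac1{1+\Sigma_t}.\tag{14}$$

Suppose that $1+\Sigma_{t-1}\le(1+9/\alpha^2)^{t-1}$. Then $\|z(y_t)\|^2\ge1/(1+\Sigma_{t-1})\ge z_{\min}^2$, so $y_t\in S$. By (12), $\|P^t\|\ge\frac\alpha3\min\{1,\|z(y_t)\|\}$. Hence

$$1+\Sigma_t\le(1+9/\alpha^2)(1+\Sigma_{t-1}).$$

By induction, property 3 holds and $\Sigma_T\le\Theta-1$.

*Step 5: conclusion.* Apply Lemma 4. Inequality (14) also holds on the joint span of two regular plays, with $\Sigma_t$ replaced by $\Theta^2-1\ge2(\Theta-1)$. Thus

$$\|z(\bar y)\|\ge\frac1\Theta\qquad\text{and}\qquad\|z(\bar y)\|\ge\frac{|\bar y_\star|}{\sqrt{\Theta^2-1}}.$$

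By Lemma 4, $\mathbb E\|z(\bar y)\|\le\Lambda+O(\varepsilon)$ and $\mathbb E|\bar y_\star|\ge1-\gamma-O(\varepsilon)$. Letting $\varepsilon\to0$ proves both bounds. □

### 4.4 Proof of Theorem 3

*Proof of Theorem 3.* Theorems 1 and 2 give $T=\Omega(K\ln(1/\rho))$.

For the term $n$, take $f_i=\frac\mu2\|\cdot\|^2$ and add $\pm n\mu s\langle e_1,\cdot\rangle$, with a random sign, to one uniformly random component. Then $x^*=\mp se_1$. A run from 0 misses this component with probability at least $1-T/n$. In that case its output is independent of the sign. So (2) gives $(1-T/n)s\le\rho s+B$ for every $s>0$, and hence $T\ge n/2$.

For the upper bound, we apply the SVRG argument of [12] to two runs with the same seed. An epoch started at $x_0$ performs the updates

$$x_{t+1}=x_t-\alpha\big(\nabla f_{i_t}(x_t)-\nabla f_{i_t}(x_0)+\nabla F(x_0)\big)$$

with uniformly random $i_t$, and returns $x_t$ for a uniformly random $t\in\{0,\dots,m-1\}$. Put $\Delta_t=x_t-x_t'$ and

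$$b_t=\langle\nabla F(x_t)-\nabla F(x_t'),\Delta_t\rangle\in\big[\mu\|\Delta_t\|^2,\;L\|\Delta_t\|^2\big].$$

We have $\frac1n\sum_i\|\nabla f_i(x_t)-\nabla f_i(x_t')\|^2\le\mathcal Lb_t$. On the convex class this holds with $\mathcal L=L$ by cocoercivity, and on the smooth class it holds with $\mathcal L=L\kappa$. Therefore

$$\mathbb E\|\Delta_{t+1}\|^2\le\mathbb E\|\Delta_t\|^2-2\alpha(1-\alpha\mathcal L)\mathbb Eb_t+2\alpha^2\mathcal Lb_0.$$

Take $\alpha=1/(5\mathcal L)$ and $m=\lceil13\mathcal L/\mu\rceil$. Summing over $t$ gives

$$\frac1m\sum_{t<m}\mathbb Eb_t\le\Big(\frac{25\mathcal L}{8m\mu}+\frac14\Big)b_0\le\frac{b_0}2.$$

After $\lceil\log_2(\kappa/\rho^2)\rceil$ epochs, (3) holds with $\Lambda=\rho$. The method fixes $x^*$, so (2) holds as well. This gives the claimed bound on the convex class, and on the smooth class when $\kappa\le n$. When $\kappa>n$, full gradient descent needs $O(n\kappa\ln(1/\rho))$ queries. □

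## 5 Discussion

We have determined the high-dimensional query complexity of contraction, exactly for one function and up to logarithms for finite sums. The results limit what any Lyapunov argument for pairs of runs can prove.

Consider a method that fixes $x^*$ and uses $O(1)$ queries per iteration on average. Suppose it has a Lyapunov function for pairs that dominates the squared distance and is initially bounded by it, up to factors independent of $d$. This function cannot decay at a rate better than $O(1/\kappa)$ per iteration on the convex class, or $O(1/(\kappa\min\{n,\kappa\}))$ on the smooth class. Loopless methods with a shared seed are covered, because conditioning their query count to be at most twice its mean at most doubles $\gamma$ and $\Lambda$. This gives a precise form to the suggestion in [8]: on sums of non-convex components, no method can contract at the rate at which L-SARAH converges, once $n$ and $\kappa/\sqrt n$ are large.

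These are worst-case statements. The dimensions required by our proofs are very large, and the two starting points are very close compared with their distance to the minimizer. We make no claim in fixed dimension or under additional smoothness. Our results do not rule out sampling guarantees obtained without contraction, such as those for SARAH in [13]. Nor do they decide when L-SARAH itself contracts on the convex class. Finally, we do not know whether (6) is sharp between the accelerated and non-accelerated budgets, or whether the second bound of Theorem 2 can be made exponential.

## References

[1] Z. Allen-Zhu. Katyusha: The first direct acceleration of stochastic gradient methods. In *STOC*, 2017.

[2] A. Attia and T. Koren. Algorithmic instabilities of accelerated gradient descent. In *NeurIPS*, 2021.

[3] A. Attia and T. Koren. Uniform stability for first-order empirical risk minimization. In *COLT*, 2022.

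[4] D. Azagra, E. Le Gruyer, and C. Mudarra. Explicit formulas for $C^{1,1}$ and $C^{1,\omega}_{\rm conv}$ extensions of 1-jets in Hilbert and superreflexive spaces. *Journal of Functional Analysis*, 274, 2018.

[5] W. Azizian, D. Scieur, I. Mitliagkas, S. Lacoste-Julien, and G. Gidel. Accelerating smooth games by manipulating spectral shapes. In *AISTATS*, 2020.

[6] N. Chatterji, N. Flammarion, Y. Ma, P. Bartlett, and M. Jordan. On the theory of variance reduction for stochastic gradient Monte Carlo. In *ICML*, 2018.

[7] Y. Chen, C. Jin, and B. Yu. Stability and convergence trade-off of iterative optimization algorithms. arXiv:1804.01619, 2018.

[8] A. El Hanchi. A Lyapunov analysis of loopless SARAH. Note, McGill University.

[9] C. Guille-Escuret, A. Ibrahim, B. Goujaud, and I. Mitliagkas. Gradient descent is optimal under lower restricted secant inequality and upper error bound. In *NeurIPS*, 2022.

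[10] A. Gupta and W. B. Haskell. Convergence of recursive stochastic algorithms using Wasserstein divergence. arXiv:2003.11403, 2020.

[11] M. Hardt, B. Recht, and Y. Singer. Train faster, generalize better: Stability of stochastic gradient descent. In *ICML*, 2016.

[12] R. Johnson and T. Zhang. Accelerating stochastic gradient descent using predictive variance reduction. In *NIPS*, 2013.

[13] Y. Kinoshita and T. Suzuki. Improved convergence rate of stochastic gradient Langevin dynamics with variance reduction and its application to optimization. arXiv:2203.16217, 2022.

[14] Z. Li, H. Bao, X. Zhang, and P. Richtárik. PAGE: A simple and optimal probabilistic gradient estimator for nonconvex optimization. In *ICML*, 2021.

[15] A. Nemirovski and D. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

[16] Y. Nesterov. *Introductory Lectures on Convex Optimization*. Springer, 2004.

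[17] L. M. Nguyen, J. Liu, K. Scheinberg, and M. Takáč. SARAH: A novel method for machine learning problems using stochastic recursive gradient. In *ICML*, 2017.

[18] J. M. Sanz-Serna and K. C. Zygalakis. Contractivity of Runge–Kutta methods for convex gradient systems. *SIAM Journal on Numerical Analysis*, 58, 2020.

[19] J. C. Wells. Differentiable functions on Banach spaces with Lipschitz derivatives. *Journal of Differential Geometry*, 8, 1973.

[20] B. Woodworth and N. Srebro. Tight complexity bounds for optimizing composite objectives. In *NIPS*, 2016.
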